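# How Much Does Adaptivity Help in Bandit Function Evaluation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baharav, Cheng, Pilanci and Tse showed that adaptive sampling can evaluate a known function of $n$ unknown arm means with up to $n$ times fewer pulls than uniform sampling. We ask how much it saves against the best fixed allocation tailored to the function, when both must succeed for all means in a cube. For convex polynomials of even degree $d$, the largest gain is $\Theta(n^{1-2/d})$, with constants independent of $n$ and $d$. One semidefinite program gives an allocation attaining this bound. For arbitrary polynomials, those convex on the cube, and those monotone on the cube, the gain is bounded up to degree 2, 3 and 4 respectively, and can be of order $n$ from the next degree on. These orders already hold at finite accuracy.

## 1 Introduction

Many experiments measure $n$ unknown quantities only to compute one number from them. Baharav et al. (2022) model this as a bandit problem. A function $f$ is known, a vector $\mu\in\mathbb R^n$ is not, and each pull returns one coordinate of $\mu$ with noise. Their algorithm learns to pull arm $i$ in proportion to $|\partial_i f(\mu)|$. For small $\varepsilon$ it estimates $f(\mu)$ to accuracy $\varepsilon$ with order $\|\nabla f(\mu)\|_1^2/\varepsilon^2$ pulls, where uniform sampling needs $n\|\nabla f(\mu)\|_2^2/\varepsilon^2$. They call the ratio the gain of adaptivity.

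This ratio mixes the benefit of knowing $f$ with the benefit of reacting to the data. For $f(\mu)=\mu_1$ it equals $n$, although no feedback is needed to decide which arm to pull. We therefore ask: *how much does feedback save against the best allocation that is fixed in advance with knowledge of $f$?*

Such an allocation cannot depend on $\mu$, so we compare the budgets needed to guarantee accuracy $\varepsilon$ throughout $Q=[-1,1]^n$. As $\varepsilon\to0$ their ratio tends to a number $\Gamma(f)\in[1,n]$. We determine its largest possible order in the following classes of polynomials.

| Degree at most $d$ | Largest gain $\Gamma(f)$ |
|---|---|
| Convex on $\mathbb R^n$, $d$ even | $\Theta(n^{1-2/d})$ |
| Convex on $[-R,R]^n$, $R\ge1$ | $\Theta(1)$ for $d\le3$; $\Theta(n^{1-1/\lfloor d/2\rfloor}+n/R^2)$ for $d\ge4$ |
| Monotone on $Q$ | $\Theta(1)$ for $d\le4$; $\Theta(n)$ for $d\ge5$ |
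| Unrestricted | $\Theta(1)$ for $d\le2$; $\Theta(n)$ for $d\ge3$ |

All constants are absolute. Feedback helps when the gradient can concentrate on different arms at different points. We show that convexity and monotonicity limit this, through inequalities of Grothendieck type.

### 1.1 Outline

Section 2 reviews earlier work and Section 3 defines the gain. Section 4 gives the fixed allocation for convex polynomials and the finite-accuracy comparison. Section 5 treats the other classes and the matching examples. Proofs are in the appendices.

## 2 Related work

### 2.1 Estimating functions of arm means

The closest work is that of Baharav et al. (2022). For $f$ with $L$-Lipschitz gradient and error probability $\delta$, they prove the bound
$$O\!\left(\|\nabla f(\mu)\|_1^2\,\varepsilon^{-2}\log(1/\delta)+n^2L\,\varepsilon^{-1}\log(n/\delta)\right).$$
Their lower bound concerns linear $f$ and static allocations. Carpentier et al. (2015) adapt to unknown variances for linear $f$. The dependence of an optimal design on the unknown parameter goes back to Chernoff (1953).

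### 2.2 The power of adaptivity

Adaptive and nonadaptive designs have been compared for sparse estimation (Arias-Castro et al., 2013), for functionals of infinitely many arms (Wang et al., 2022), and for arm identification in linear bandits (Maiti et al., 2026). With exact queries, Bravyi et al. (2021) use adaptive importance sampling to evaluate multilinear forms arising from quantum circuits. For the classes above we know of no earlier bound on $\Gamma$ beyond $1\le\Gamma\le n$.

### 2.3 Grothendieck-type inequalities

Our results on quadratics are direct applications of Grothendieck's inequality and its $\pi/2$ version; see Pisier (2012). These inequalities have been used in query complexity (Aaronson et al., 2016) and in worst-case estimation (Chen et al., 2020).

The exponent $1/2-1/d$ is familiar from comparisons of summing norms (König, 1980), and Deville (1989) relates polynomials on a Banach space to its cotype. Taking weights from a maximizer, as we do in Theorem 3, is an idea from Pisier's (1986) factorization theorem. Our examples use Hadamard codewords as addresses, following Ambainis and de Wolf (2014).

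## 3 Problem Formulation

Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and nonconstant on $Q$. A pull of arm $i$ returns $\mu_i$ plus independent standard normal noise. An algorithm is *correct* if, for every $\mu\in Q$, its output is within $\varepsilon$ of $f(\mu)$ with probability at least $1-\delta$.

Let $T_{\rm ad}$ be the smallest cap on the number of pulls that admits a correct algorithm. Define $T_{\rm fix}$ likewise for algorithms whose pull counts $T_1,\dots,T_n$ are chosen, possibly at random, before any data are seen. The estimator is unrestricted in both cases.

For a positive probability vector $\alpha$, write $\|h\|_\alpha^2=\sum_i\alpha_ih_i^2$. The dual norm is given by $\|g\|_{1/\alpha}^2=\sum_i g_i^2/\alpha_i$. Put
$$H=\max_{\mu\in Q}\|\nabla f(\mu)\|_1,\qquad V_\alpha=\max_{\mu\in Q}\|\nabla f(\mu)\|_{1/\alpha}^2,\qquad V=\inf_\alpha V_\alpha,\qquad \Gamma(f)=\frac V{H^2}.$$
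Cauchy–Schwarz gives $\Gamma\ge1$, and the uniform allocation gives $\Gamma\le n$. A standard local asymptotic argument shows that $\Gamma$ is the ratio we want.

**Proposition 1.** *Fix $\delta\in(0,1)$ and let $z$ be the $1-\delta/2$ normal quantile. As $\varepsilon\to0$, we have $\varepsilon^2T_{\rm ad}\to z^2H^2$ and $\varepsilon^2T_{\rm fix}\to z^2V$.*

This is a worst-case comparison, and it does not rule out savings at particular points. For example, $\|\mu\|_2^2$ has $\Gamma=1$, although its gain in the sense of Baharav et al. is $n$ at $\mu=e_1$.

## 4 Fixed Sampling Scheme

We need one $\alpha$ for which every gradient on the cube has small $\|\cdot\|_{1/\alpha}$ norm. Algorithm 1 mixes three allocations: the uniform one, one adapted to an averaged gradient, and one adapted to an averaged Hessian.

To remove bias we use independent copies of the sample mean, as in Halmos (1946). The *polarization* of a polynomial $f$ of degree at most $d$ is the unique symmetric function $F(y^1,\dots,y^d)$ that is affine in each argument and satisfies $F(x,\dots,x)=f(x)$.

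> **Algorithm 1: Nonadaptive polynomial evaluation**
>
> 1. **Input:** a polynomial $f$ of degree at most $d$, and a budget $T$.
> 2. With $X\sim\mathcal N(0,I/(16d))$, compute $\bar g=\mathbb E\nabla f(X)$ and $\bar A=\mathbb E\nabla^2f(X)$.
> 3. Let $\lambda$ minimize $\sum_i\lambda_i$ subject to $\operatorname{diag}(\lambda)\succeq\bar A$.
> 4. Set $\alpha_i=\frac13\left(\frac1n+\frac{|\bar g_i|}{\|\bar g\|_1}+\frac{\lambda_i}{\|\lambda\|_1}\right)$, reading $0/0$ as $1/n$.
> 5. For $j=1,\dots,d$, pull each arm $i$ exactly $N_i=\lceil\alpha_iT/d\rceil+32d^4$ times, and let $Y^j$ be the vector of sample means.
> 6. **Return** $F(Y^1,\dots,Y^d)$.

**Theorem 1.** *Let $d$ be even and let $f$ be a convex polynomial of degree at most $d$. The allocation of Algorithm 1 satisfies*
$$V_\alpha\le300^2\,n^{1-2/d}H^2 .$$
*The algorithm makes at most $T+33d^5n$ pulls. For every $\mu\in Q$, its output is unbiased and has variance at most $2V_\alpha/T$.*

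For fixed $d$ the algorithm runs in polynomial time, since solving step 3 within a factor of two only changes the constant. It never has to compute $H$ or maximize $f$.

The proof, in Appendix B, rests on the following inequality.

**Lemma 1.** *Under the hypotheses of Theorem 1, for all $\mu\in Q$ and $h\in\mathbb R^n$,*
$$|\langle\nabla f(\mu)-\bar g,h\rangle|\le67\,H^{1-1/d}\,(h^\top\bar Ah)^{1/d}\,\|h\|_2^{1-2/d}.$$

The reason is that a tangent plane at $\mu$ bounds $f$ from below everywhere. A steep slope at one point therefore forces growth along every parallel line. A polynomial cannot grow far away without being curved nearby, and $\bar A$ records that curvature.

### 4.1 Gain of adaptivity

Proposition 1 does not say how small $\varepsilon$ must be. For polynomials of fixed degree, $\Gamma$ describes the gain as soon as the budget is a large enough multiple of $n$.

**Theorem 2.** *Let $f$ be any polynomial of degree at most $d$. If $\delta\le1/8$ and $\varepsilon\le H/(34d^3\sqrt n)$, then, with absolute constants,*
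$$T_{\rm ad}=\Theta\!\left(\frac{H^2\log(1/\delta)}{\varepsilon^2}\right),\qquad T_{\rm fix}=\Theta\!\left(\frac{V\log(1/\delta)}{\varepsilon^2}\right).$$
*Two batches suffice for the adaptive bound.*

## 5 Extensions

### 5.1 Quadratics

**Proposition 2.** *Every quadratic $f$ has $\Gamma(f)<3.18$. The supremum of $\Gamma(f)$ over all $n$ and all $f(\mu)=\|B\mu\|_2^2$ is exactly $\pi/2$.*

### 5.2 Convexity on a bounded region

Lemma 1 uses convexity far outside the cube. The next result shows how far out convexity is needed.

**Theorem 3.** *Let $f$ be a polynomial of degree at most $d$ that is convex on $[-R,R]^n$, where $R\ge1$. If $d\le3$, then $\Gamma(f)\le25$. If $d\ge4$ and $q=2\lfloor d/2\rfloor$, then*
$$\Gamma(f)\le675\max\{n^{1-2/q},\,n/R^2\}.$$

For $d\ge4$ the allocation is simple to describe. Half the pulls are uniform. The other half are proportional to $|\partial_if(x^*)|$, where $x^*$ maximizes $f$ on $Q$. The same rule handles real exponents.

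**Corollary 1.** *For real $p>2$ and $f(\mu)=\|B\mu\|_p^p$, we have $\Gamma(f)\le8\frac{p-1}{p-2}\,n^{1-2/p}$.*

### 5.3 Monotone polynomials

In reliability problems, improving a component typically cannot harm the system. Call $f$ *monotone* if $\partial_if\ge0$ on $Q$ for every $i$.

**Theorem 4.** *Every monotone polynomial of degree at most 4 has $\Gamma(f)\le84$.*

### 5.4 Lower bounds

The following examples match the upper bounds and complete the table.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, there exist:*

1. *a cubic with $\Gamma\ge cn$;*
2. *a monotone polynomial of degree 5 with $\Gamma\ge cn$;*
3. *for each $R\ge1$, a quartic that is convex on $[-R,R]^n$ and has $\Gamma\ge cn/R^2$;*
4. *for each real $p\ge2$, a function $\|B\mu\|_p^p$ with $\Gamma\ge cn^{1-2/p}$.*

For even $p$, the last function is a convex polynomial of degree $p$.

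## 6 Conclusions and Future Work

We determined the order of the worst-case value of feedback for convex, monotone and general polynomials on a cube. Three questions remain. We do not know the exact constant for general quadratics. Theorem 2 does not cover budgets below $n$. The shape of the parameter set also matters: on the Euclidean unit ball, inequality (7) below shows that $\sum_i\mu_i^4$ already has gain $n$, so other sets need their own classification.

## References

- Aaronson, S., Ambainis, A., Iraids, J., Kokainis, M., and Smotrovs, J. (2016). Polynomials, quantum query complexity, and Grothendieck's inequality. *CCC*.
- Ambainis, A. and de Wolf, R. (2014). How low can approximate degree and quantum query complexity be for total Boolean functions? *Comput. Complexity* 23.
- Arias-Castro, E., Candès, E., and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59.
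- Baharav, T. Z., Cheng, G., Pilanci, M., and Tse, D. (2022). Approximate function evaluation via multi-armed bandits. *AISTATS*. arXiv:2203.10124.
- Bohnenblust, H. F. and Hille, E. (1931). On the absolute convergence of Dirichlet series. *Ann. of Math.* 32.
- Bravyi, S., Gosset, D., Grier, D., and Schaeffer, L. (2021). Classical algorithms for Forrelation. arXiv:2102.06963.
- Carpentier, A., Munos, R., and Antos, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. *JMLR* 16.
- Chen, J., Valiant, G., and Valiant, P. (2020). Worst-case analysis for randomly collected data. *NeurIPS*.
- Chernoff, H. (1953). Locally optimal designs for estimating parameters. *Ann. Math. Statist.* 24.
- Deville, R. (1989). Geometrical implications of the existence of very smooth bump functions in Banach spaces. *Israel J. Math.* 67.
- Halmos, P. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.
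- König, H. (1980). Type constants and $(q,2)$-summing norms defined by $n$ vectors. *Israel J. Math.* 37.
- Krivine, J.-L. (1977). Sur la constante de Grothendieck. *C. R. Acad. Sci. Paris* 284.
- Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
- Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.
- Pisier, G. (1986). Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. *Math. Ann.* 276.
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. AMS* 49.
- Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- Wang, Y., Baharav, T. Z., Han, Y., Jiao, J., and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

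## A Proof of Proposition 1

Write $g=\nabla f(\mu)$.

**Upper bounds.** Pull arm $i$ exactly $\lfloor\alpha_iT\rfloor$ times and evaluate $f$ at the sample means. Since $\nabla f$ is uniformly continuous on $2Q$, the error is a centered normal of variance $(1+o(1))\|g\|_{1/\alpha}^2/T$ plus $o_P(T^{-1/2})$, uniformly over $Q$. Hence $\limsup\varepsilon^2T_{\rm fix}\le z^2V$.

For the adaptive bound, first spend $\lceil\sqrt T\rceil$ pulls per arm on a plug-in estimate $\hat g$ of $g$. Then use fresh pulls with $\alpha_i\propto|\hat g_i|+\eta$. With probability tending to one uniformly over $Q$, we have $\|\hat g-g\|_\infty\le\eta$. On this event the $\alpha_i$ are bounded below and $\|g\|_{1/\alpha}^2\le H(H+2n\eta)$. Let $\eta\to0$.

**Lower bounds.** Take correct algorithms along a sequence $\varepsilon\to0$ with $\varepsilon^2T\to c<\infty$. We may assume they make exactly $T$ pulls. Fix an interior point $\mu$ with $g\ne0$, and a vector $h$ with $\langle g,h\rangle=1$. Draw $\theta\sim\mathcal N(0,M^2)$ and run the algorithm at $\mu+\varepsilon\theta h$.

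The sampling rule contributes no $\theta$-dependent factor to the likelihood. The posterior of $\theta$ is therefore normal with precision $M^{-2}+\varepsilon^2\sum_iT_ih_i^2$.

With probability $1-o(1)$, the perturbed point lies in $Q$ and its function value is $f(\mu)+\varepsilon\theta+o(\varepsilon)$. So the algorithm locates $\theta$ within $1+o(1)$ with probability at least $1-\delta-o(1)$. The $\chi^2_1$ distribution function is concave and equals $1-\delta$ at $z^2$. Jensen's inequality gives
$$z^2\le M^{-2}+\liminf\varepsilon^2\sum_i\mathbb E[T_i]h_i^2 .$$
Taking $h=\operatorname{sign}(g)/\|g\|_1$ and $M\to\infty$ gives $c\ge z^2\|g\|_1^2$. Hence $c\ge z^2H^2$.

For fixed allocations, pass to a subsequence with $\mathbb E T_i/T\to\alpha_i^0$. This limit does not depend on $\mu$. Put $\alpha_i=(1-\eta)\alpha^0_i+\eta/n$ and $h_i=g_i/(\alpha_i\|g\|_{1/\alpha}^2)$. Then $c\ge(1-\eta)z^2\|g\|_{1/\alpha}^2$. Taking the supremum over $\mu$ and letting $\eta\to0$ gives $c\ge z^2V$. ∎

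## B Proof of Theorem 1

**Proof sketch.** Gaussian quadrature turns Gaussian averages of polynomials into averages over the cube. We prove Lemma 1 along a single line, then dominate $\bar A$ by a diagonal matrix. The variance bound follows from the Poincaré inequality.

We use the $\pi/2$ theorem in its dual form (Nesterov, 1998; Pisier, 2012). For $A\succeq0$,
$$\min\Big\{\sum_i\lambda_i:\operatorname{diag}(\lambda)\succeq A\Big\}\le\frac\pi2\max_{h\in Q}h^\top Ah. \tag{1}$$

### B.1 Bounding the allocation

Rescale so that $H=1$, and let $\sigma=1/(4\sqrt d)$. The Gauss–Hermite rule with $d$ nodes matches the first $2d-1$ standard normal moments. Its nodes lie in $[-2\sqrt d,2\sqrt d]$, being the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$.

Applying this rule independently in each coordinate gives a random vector $\xi\in\frac12Q$ with $\mathbb E P(X)=\mathbb E P(\xi)$ for every polynomial $P$ of degree at most $d$. In particular, $\|\bar g\|_1\le1$.

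*Proof of Lemma 1.* By homogeneity, assume $\|h\|_2=1$. Let $g=\nabla f(\mu)$, $\nu=\langle g-\bar g,h\rangle$ and $\kappa=h^\top\bar Ah$. We may assume $\nu>0$. Since $\nu\le2$, the number $\tau=3/\nu$ exceeds 1.

Let $\psi(t)=\mathbb E f(X+th)$, so that $\psi'(0)=\langle\bar g,h\rangle$ and $\psi''(0)=\kappa$. The tangent plane at $\mu$ gives $\psi(\tau)\ge f(\mu)+\tau\langle g,h\rangle-1$. Also $\psi(0)=\mathbb E f(\xi)\le f(\mu)+3/2$. Hence
$$\frac12=\tau\nu-\frac52\le\psi(\tau)-\psi(0)-\tau\psi'(0)\le\frac{\tau^2}2\max_{[0,\tau]}\psi''. \tag{2}$$

Decompose $X=X^\perp+\sigma Zh$, where $Z$ is standard normal and independent of $X^\perp$. Then $\psi''(t)=\mathbb E\,p(\sigma Z+t)$, where
$$p(s)=\mathbb E\,h^\top\nabla^2f(X^\perp+sh)\,h .$$
By convexity, $p$ is nonnegative on $\mathbb R$. It is therefore a sum of squares of polynomials $r$ of degree at most $m=d/2-1$.

Expanding in Hermite polynomials shows that $\|r'\|\le(\sqrt m/\sigma)\|r\|\le3d\|r\|$ in $L^2(\mathcal N(0,\sigma^2))$. For $0\le t\le\tau$, Taylor's formula gives
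$$\|r(\cdot+t)\|\le\sum_{j\le m}\frac{(3d\tau)^j}{j!}\|r\|\le e^d(3\tau)^m\|r\| .$$
Squaring and summing yields $\psi''(t)\le e^{2d}(3\tau)^{d-2}\kappa$. By (2), $1\le(3e^2\tau)^d\kappa$. Thus $\nu\le9e^2\kappa^{1/d}\le67\kappa^{1/d}$. ∎

Next we bound $\lambda$. For $h\in Q$, the polynomial $t\mapsto\langle\nabla f(\xi+th),h\rangle$ is bounded by 1 in absolute value on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials bounds its derivative at 0 by $2d$. So $h^\top\bar Ah\le2d$, and (1) gives $\|\lambda\|_1\le\pi d$.

Now let $\|h\|_\alpha=1$. The three components of $\alpha$ give
$$\|h\|_2^2\le3n,\qquad|\langle\bar g,h\rangle|\le\sqrt3,\qquad h^\top\bar Ah\le3\pi d .$$
By Lemma 1,
$$|\langle\nabla f(\mu),h\rangle|\le\sqrt3+67\sqrt3\,(\pi d)^{1/d}n^{1/2-1/d}\le300\,n^{1/2-1/d}.$$
Taking the supremum over $h$ and $\mu$ proves the bound on $V_\alpha$.

### B.2 Bounding the variance

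In this subsection $f$ is any polynomial of degree at most $d$ and $\alpha$ is any allocation.

Let $P$ be a vector-valued polynomial of degree at most $d$ with $\|P\|\le M$ on $Q$, in any norm. Markov's polynomial inequality on the segment from $\mu\in Q$ to $y\in Q$ gives $\|DP(\mu)[y-\mu]\|\le2d^2M$. Take $y=\pm h$, subtract, halve, and iterate:
$$\|D^kP(\mu)[h^1,\dots,h^k]\|\le(2d^2)^kM\qquad(\mu,h^1,\dots,h^k\in Q). \tag{3}$$

Let $G_i$ be the polarization of $\partial_if$ in $d-1$ arguments, and let $t=1/(32d^4)$. For $y\in(\mathbb R^n)^{d-1}$ and a standard normal array $Z$ of the same shape, define
$$W_i(y)^2=\mathbb E\,G_i(y+\sqrt tZ)^2,\qquad w_i=W_i(\mu,\dots,\mu).$$

**Lemma 2.** *For $\mu\in Q$, steps 5 and 6 give an unbiased estimate with variance at most $\|w\|_{1/\alpha}^2/T$. Moreover, $\|w\|_{1/\alpha}^2\le2V_\alpha$ and $\|w\|_1\le2H$.*

*Proof.* The estimate is unbiased because the $Y^j$ are independent and $F$ is affine in each of them. We have $\partial F/\partial y_i^1=G_i(y^2,\dots,y^d)/d$. The Gaussian Poincaré inequality therefore bounds the variance by
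$$\frac1d\sum_i\frac{\mathbb E\,G_i(Y^2,\dots,Y^d)^2}{N_i}.$$
Every coordinate of $Y^j$ has variance at most $t$. Adding independent centered noise to raise these variances to $t$ can only increase the second moment of $G_i$, by Jensen's inequality. So the numerator is at most $w_i^2$, which proves the first claim.

With $r=d-1$, the polarization has the expansion
$$G_i(\mu+h^1,\dots,\mu+h^r)=\sum_{J\subseteq[r]}\frac{(r-|J|)!}{r!}\,D^{|J|}\partial_if(\mu)[h^j:j\in J].$$
Under independent centered noise its terms are orthogonal. Hence $w_i^2\le\sum_kt^k\|D^k\partial_if(\mu)\|_F^2$.

For a $k$-linear form $A$ and independent uniform sign vectors $\zeta^j$,
$$\|A\|_F^2=\mathbb E\,A[\zeta^1,\dots,\zeta^k]^2,\qquad\|A\|_F\le2^{k/2}\,\mathbb E\,|A[\zeta^1,\dots,\zeta^k]| .$$
The second statement is Khinchin's inequality (Szarek, 1976), iterated as in Bohnenblust and Hille (1931). Applying (3) to $\nabla f$ in the two norms gives
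$$\|w\|_{1/\alpha}^2\le V_\alpha\sum_k(4d^4t)^k\le2V_\alpha,\qquad\|w\|_1\le H\sum_k(2d^2\sqrt{2t})^k\le2H .\qquad∎$$

The number of pulls is $d\sum_iN_i\le T+33d^5n$. This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

**Proof sketch.** A pilot batch estimates each $w_i$ within a constant factor in mean square. The lower bounds are two-point arguments, with (3) controlling the nonlinearity.

### C.1 Upper bounds

For fixed allocations, use Lemma 2 with $V_\alpha\le2V$. The variance is at most $4V/T$.

For the adaptive algorithm, discard arms with $\partial_if\equiv0$. The remaining $W_i$ are positive everywhere. Collect $d-1$ independent vectors of sample means, each with coordinate variance $s=t/(4d)$. This takes at most $128d^6n$ pulls. Let $\hat w_i$ be the value of $W_i$ at these vectors, and run steps 5 and 6 with $\alpha_i\propto\hat w_i$.

To compare $\hat w_i$ with $w_i$, replace the arguments of $W_i$ one at a time. As a function of a single argument $u$,
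$$W_i^2=\|a+Bu\|^2+t\|B\|_F^2$$
for some vector $a$ and matrix $B$. Let $U_0$ and $U_1$ be the values of $W_i$ at $u=\mu$ and $u=\mu+\sqrt sZ'$, with $Z'$ standard normal. They are equal if $B=0$. Otherwise $1\le\mathbb E\,U_1^2/U_0^2\le1+s/t$, and
$$\left|\frac{U_0}{U_1}-\frac{U_1}{U_0}\right|=|U_0-U_1|\left(\frac1{U_0}+\frac1{U_1}\right)\le\frac{2\sqrt s\,\|BZ'\|}{\sqrt t\,\|B\|_F}.$$
The identity $x^2=2-x^{-2}+(x-x^{-1})^2$ now gives $\mathbb E\,U_0^2/U_1^2\le1+4s/t$.

Conditioning successively on the arguments, we obtain $\mathbb E(w_i/\hat w_i)^2\le e$ and $\mathbb E(\hat w_i/w_i)^2\le e^{1/4}$. By Cauchy–Schwarz, $\mathbb E[\hat w_j/\hat w_i]\le2w_j/w_i$. The estimate is unbiased given the pilot, so its variance is at most
$$\frac1T\sum_{i,j}w_i^2\,\mathbb E\frac{\hat w_j}{\hat w_i}\le\frac{2\|w\|_1^2}T\le\frac{8H^2}T .$$

In both cases, apply Chebyshev's inequality and take the median of $O(\log(1/\delta))$ parallel runs. The overhead of $O(d^6n)$ pulls per run is $O(H^2/\varepsilon^2)$ by hypothesis.

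### C.2 Lower bounds

Consider a correct algorithm making exactly $T$ pulls. If it is adaptive, let $\|\cdot\|=\|\cdot\|_\infty$. If it is fixed, let $\|\cdot\|=\|\cdot\|_\alpha$ with $\alpha_i=\frac12(\mathbb E T_i/T+1/n)$. In both cases,
$$\sum_i\mathbb E[T_i]h_i^2\le2T\|h\|^2,\qquad\|h\|_\infty\le\sqrt{2n}\,\|h\| .$$
Let $M$ be the maximum over $Q$ of the dual norm of $\nabla f$, attained at $\mu^0$. Then $M=H$ in the first case and $M\ge\sqrt V\ge H$ in the second.

Choose $h$ with $\|h\|=3\varepsilon/M$ and $\langle\nabla f(\mu^0),h\rangle=3\varepsilon$. By hypothesis, $r=\|h\|_\infty\le1/(8d^2)$. The points $\mu^\pm=(1-r)\mu^0\pm h$ lie in $Q$.

On the segment between them, (3) shows that $\nabla f$ differs from $\nabla f(\mu^0)$ by at most $4d^2rM\le M/2$ in the dual norm. Hence $f(\mu^+)-f(\mu^-)\ge3\varepsilon$, and the algorithm distinguishes the two points. The Bretagnolle–Huber inequality gives
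$$\log\frac1{4\delta}\le\mathrm{KL}(\mathbb P_{\mu^+}\|\mathbb P_{\mu^-})=2\sum_i\mathbb E_{\mu^+}[T_i]h_i^2\le\frac{36\varepsilon^2T}{M^2}.\qquad∎$$

## D Proofs of the upper bounds in Section 5

Apply Sion's minimax theorem to $\sum_is_i/\alpha_i$, with $s$ ranging over the convex hull of the vectors $(\partial_if(\mu)^2)_i$, $\mu\in Q$. This gives
$$\sqrt V=\sup\sum_i\Big(\sum_k\pi_k\,\partial_if(\mu^k)^2\Big)^{1/2}=\sup\sum_k\sqrt{\pi_k}\,\langle\nabla f(\mu^k),h^k\rangle . \tag{4}$$
The suprema run over finite families with $\mu^k\in Q$, $\pi$ a probability vector, and $\sum_k(h^k_i)^2\le1$ for each $i$.

Given such a family, define
$$u_i=(h_i^k)_k,\qquad v_l=(\sqrt{\pi_k}\,\mu_l^k)_k,\qquad v_0=(\sqrt{\pi_k})_k .$$
These vectors have norm at most 1. We pad them to unit length with mutually orthogonal new coordinates.

We use Krivine's (1977) form of Grothendieck's inequality. Let $\gamma=\log(1+\sqrt2)$ and $K=\pi/(2\gamma)<1.783$. For unit vectors $u_i,v_l$ there are random signs $x_i,y_l$ with
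$$\langle u_i,v_l\rangle=K\,\mathbb E\,x_iy_l. \tag{5}$$
They are the signs of a centered Gaussian vector whose diagonal covariance blocks are $\sinh(\gamma\langle u_i,u_{i'}\rangle)$ and $\sinh(\gamma\langle v_l,v_{l'}\rangle)$, and whose cross block is $\sin(\gamma\langle u_i,v_l\rangle)$. In particular, the law of $x$ depends only on the Gram matrix of the $u_i$, and the law of $y$ only on that of the $v_l$.

### D.1 Proof of Proposition 2

Write $\nabla f(\mu)=b+A\mu$ and $M=[\,b\ \ A\,]$, with columns indexed from 0. Then $x^\top My\le H$ for all sign vectors $x,y$. The last sum in (4) equals $\sum_{i,l}M_{il}\langle u_i,v_l\rangle$, which is at most $KH$ by (5). Hence $\Gamma\le K^2<3.18$.

For $f=\|B\mu\|_2^2$, let $A=B^\top B$ and $m=\max_Qf$, so that $H=2m$. By Cauchy–Schwarz, $\langle\nabla f(\mu),h\rangle^2\le4m\,h^\top Ah$. Taking $\alpha$ proportional to the minimizer in (1) gives $V\le\frac\pi2H^2$. Here and below, zero weights are handled by an arbitrarily small perturbation.

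For sharpness we use the classical Gaussian example. Let $B\mu=\frac1n\sum_i\mu_ia_i$, with independent $a_i\sim\mathcal N(0,I_r)$. As $n\to\infty$, the support function of $BQ$ almost surely converges, uniformly on the unit sphere, to $\beta=\sqrt{2/\pi}$.

Thus $H\to2\beta^2$, and there are $\mu^1,\dots,\mu^r\in Q$ with $B\mu^k=(\beta-o(1))e_k$. With uniform $\pi$, formula (4) gives $\liminf\sqrt V\ge2\beta\,\mathbb E\|a_1\|_2/\sqrt r$. Letting $r\to\infty$ shows that $\sup\Gamma\ge\beta^{-2}=\pi/2$. ∎

### D.2 Proofs of Theorem 3 and Corollary 1

Rescale so that $H=1$.

**Degree at most 3.** Let $A=\nabla^2f(0)$. The Hessian is affine, so $\nabla^2f(x)+\nabla^2f(-x)=2A$. Hence $0\preceq\nabla^2f(x)\preceq2A$ on $Q$. For $x\in Q$,
$$x^\top Ax=\tfrac12\langle\nabla f(x)-\nabla f(-x),x\rangle\le1 .$$
Since $\nabla f(\mu)=\nabla f(0)+\nabla^2f(\mu/2)\mu$, Cauchy–Schwarz gives
$$|\langle\nabla f(\mu),h\rangle|\le|\langle\nabla f(0),h\rangle|+2\sqrt{h^\top Ah}.$$
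Let $\alpha$ be the average of the allocations proportional to $|\partial_if(0)|$ and to the minimizer in (1). For $\|h\|_\alpha=1$, the right side is at most $\sqrt2+2\sqrt\pi<5$.

**Degree at least 4.** Let $x^*$ maximize $f$ on $Q$. Put $\lambda_i=|\partial_if(x^*)|$ and $\alpha_i=\frac12(\lambda_i/\|\lambda\|_1+1/n)$. Fix $g=\nabla f(\mu)$ with $\mu\in Q$, and a nonempty set $S\subseteq[n]$. Write $\nu=\sum_{i\in S}|g_i|$ and $\lambda(S)=\sum_{i\in S}\lambda_i$. We claim that
$$\nu\le\max\{5/R,\ 15\lambda(S)^{1/q}\}. \tag{6}$$

Suppose $\nu>5/R$, and set $\tau=5/\nu\in[5,R)$. Let $h$ equal $\operatorname{sign}(g)$ on $S$ and zero elsewhere. Let $x$ be $x^*$ with its coordinates in $S$ set to zero. The function $\psi(t)=f(x+th)-f(x)$ is convex on $[-R,R]$.

The tangent plane at $\mu$ gives $\psi(\tau)\ge\tau\nu-4=1$. Since $x\pm h\in Q$, maximality and the tangent plane at $x^*$ give
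$$\psi(\pm1)\le f(x^*)-f(x)\le\lambda(S).$$

The even polynomial $E(t)=\psi(t)+\psi(-t)$ has degree at most $q$, and $0\le E\le2\lambda(S)$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $q$ bounded by 1 on $[-1,1]$ is at most $2^{q-1}\tau^q$ at $\tau\ge1$. Convexity also gives $\psi(-\tau)\ge-\tau\psi(1)$. Therefore
$$1\le\psi(\tau)=E(\tau)-\psi(-\tau)\le\lambda(S)\big((2\tau)^q+\tau\big)\le\lambda(S)(3\tau)^q .$$
This proves (6).

Set $b=\max\{5/R,15n^{-1/q}\}$. Since $\lambda(S)\le2\alpha(S)$ and $2n\alpha(S)\ge1$, inequality (6) implies
$$\sum_{i\in S}|g_i|\le b\,(2n\alpha(S))^{1/q}\qquad\text{for all }S.$$
Let $\rho_i=|g_i|/\alpha_i$. Singletons give $\rho_i\le2nb$. For $S_t=\{i:\rho_i>t\}$, let $G(t)=\sum_{i\in S_t}|g_i|$. Then $\alpha(S_t)\le G(t)/t$, so $G(t)\le b\,(2nb/t)^{1/(q-1)}$. Consequently
$$\|g\|_{1/\alpha}^2=\int_0^{2nb}G(t)\,dt\le2\,\frac{q-1}{q-2}\,nb^2 .$$
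For $q\ge4$ this is at most $3nb^2$, which proves Theorem 3.

**Real exponents.** For $f=\|B\mu\|_p^p$, keep the same $x$, $h$ and $\psi$. Clarkson's inequality gives $f(h)\le\frac12(\psi(1)+\psi(-1))\le\lambda(S)$. Euler's identity gives $pf(\mu)=\langle g,\mu\rangle\le1$. By Hölder's inequality,
$$\nu\le p\,f(\mu)^{1-1/p}f(h)^{1/p}\le(p\lambda(S))^{1/p}\le2\lambda(S)^{1/p}.$$
The integral bound with $q=p$ and $b=2n^{-1/p}$ proves Corollary 1. ∎

### D.3 Proof of Theorem 4

**Proof sketch.** We reduce to an odd cubic and apply (5) to each partial derivative separately. Monotonicity bounds each result in terms of the marginal laws of the signs, which are the same for all the derivatives.

Let $f_o(x)=\frac12(f(x)-f(-x))$. This is an odd monotone polynomial of degree at most 3, and $0\le\partial_if\le2\partial_if_o$ on $Q$. Hence $V(f)\le4V(f_o)$ and $H(f_o)\le H(f)$. Since $4(1+2K)^2<84$, it suffices to prove $\sqrt V\le(1+2K)H$ when $f=f_o$.

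Write $\partial_jf(x)=b_j+C_j(x,x)$, where $C_j=C(e_j,\cdot,\cdot)$ for a symmetric trilinear form $C$. By symmetry,
$$\langle\nabla f(\mu),h\rangle=\langle b,h\rangle+\sum_j\mu_jC_j(h,\mu).$$
The first term contributes at most $\|b\|_1\le H$ to (4). For suitable signs $s_{jk}$, the second contributes at most
$$\sum_j\sum_ks_{jk}\,C_j(h^k,\sqrt{\pi_k}\,\mu^k)=\sum_j\sum_{i,l}C_j(e_i,e_l)\,\langle u_i,S_jv_l\rangle .$$
Here $S_j$ multiplies coordinate $k$ by $s_{jk}$ and fixes the padding coordinates.

For each $j$, apply (5) to the vectors $u_i$ and $S_jv_l$. The $j$-th term becomes $K\,\mathbb E\,C_j(x^j,y^j)$ for random sign vectors $x^j,y^j$. Since $S_j$ is orthogonal, the marginal laws of $x^j$ and $y^j$ do not depend on $j$.

For $x,y\in Q$, expanding the inequality $\partial_jf(\frac{x-y}2)\ge0$ gives
$$C_j(x,y)\le b_j+\tfrac12\partial_jf(x)+\tfrac12\partial_jf(y).$$
The expectation of the right side involves only the marginals. Summing over $j$ therefore bounds the second contribution by
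$$K\left(\|b\|_1+\tfrac12\mathbb E\|\nabla f(x^1)\|_1+\tfrac12\mathbb E\|\nabla f(y^1)\|_1\right)\le2KH .\qquad∎$$

## E Proof of Proposition 3

For every allocation, $\max_Q(\partial_if)^2\le\alpha_iV_\alpha$. Summing over $i$ gives
$$V\ge\sum_i\max_Q(\partial_if)^2. \tag{7}$$

Let $k$ be the largest power of two with $2k\le n$, so that $k>n/4$. We use $2k$ arms, with means $(x,y)\in[-1,1]^k\times[-1,1]^k$. Let $u_1,\dots,u_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, and put $\ell_i(y)=\langle u_i,y\rangle/k$. By orthogonality,
$$\ell_i(u_j)=\mathbf 1\{i=j\},\qquad\sum_i\ell_i(y)^2\le1,\qquad\Big\|\sum_ic_i\nabla\ell_i\Big\|_1\le\|c\|_2\quad(c\in\mathbb R^k).$$
In each example, the choice $y=u_i$ singles out the arm $x_i$.

**1.** Let $f=\sum_ix_i\ell_i(y)^2$. Then $H\le1+2=3$, and $\partial_{x_i}f=1$ at $y=u_i$. By (7), $\Gamma\ge k/9$.

**2.** Let $f=\sum_ix_i\ell_i(y)^4+\frac4k\sum_jy_j$. On the cube, $\partial_{x_i}f=\ell_i^4\ge0$ and
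$$\partial_{y_j}f=\frac4k\Big(1+\sum_ix_iu_{ij}\ell_i^3\Big)\in[0,8/k].$$
So $f$ is monotone and $H\le9$. By (7), $\Gamma\ge k/81$.

**3.** Let $\omega(s)=s^2+s+10$ and $f=\sum_i\ell_i(y)^2\,\omega(x_i/R)$. For $|s|\le1$, the Hessian of $(s,\ell)\mapsto\ell^2\omega(s)$ has nonnegative diagonal and determinant $4\ell^2(\omega-\omega'^2)\ge0$. Hence $f$ is convex on $[-R,R]^n$. We have $H\le3+24=27$ and $\partial_{x_i}f(0,u_i)=1/R$. By (7), $\Gamma\ge k/(27R)^2$.

**4.** Let $a=\frac12k^{-1/p}$ and $f=\sum_i|\ell_i(y)+ax_i|^p$. For $0\le t\le1$, considering $t\le a$ and $t>a$ separately gives
$$(t+a)^p\le(2a)^p+4t^2(1+a)^{p-2}.$$
Thus $\max_Qf\le1+4(1+a)^{p-2}\le5(1+a)^{p-1}$. Hölder's inequality gives $H\le p\max_Qf$. On the other hand, $\partial_{x_i}f(e_i,u_i)=pa(1+a)^{p-1}$. By (7),
$$\Gamma\ge\frac{ka^2}{25}=\frac{k^{1-2/p}}{100}.\qquad∎$$
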